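# The Query Complexity of Submodular Maximization under Arbitrary Monotone Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the maximization of a monotone submodular function on $n$ elements, under a cardinality or matroid constraint, through an unreliable oracle. An adversary chooses the law of each answer between two bounds that increase with the true value. Relative error, additive error, rounding, random noise and adversarial label noise are special cases. For every such error model that is deterministic or has at most $Q$ possible answers, we determine the best guarantee achievable with $Q\ge n^{\ln n}$ queries, up to replacing $Q$ by a constant power of itself. The guarantee is an explicit functional of one subset of the real line: the values which the oracle resolves to within $\sqrt{(\ln Q)/n}$ times the optimum. Nothing else about the error matters. When the resolution is a small multiple of $(n\ln n)^{-1/2}$, the algorithm runs in polynomial time, and it needs this resolution at only a constant number of values.

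## 1 Introduction

With exact values, a monotone submodular function can be maximized within a factor $1-1/e$ under a cardinality or matroid constraint [11, 3], and polynomially many queries cannot do better [10]. Horel and Singer [8] asked what remains of this when values carry an adversarial relative error $\varepsilon$. They proved that the greedy algorithm tolerates $\varepsilon$ of order $1/k$, where $k$ is the size of a solution, and that $\varepsilon\ge n^{-1/2+\beta}$ forces exponentially many queries.

Uniform relative error is only one way for an oracle to be wrong. A sketch may be accurate on small values only. An estimate may be biased and then rounded. An evaluator may return a single bit, which is close to a coin flip on borderline sets. We treat all these oracles together.

**Error models.** Let $f:2^N\to\mathbb R_+$ be monotone and submodular, with $f(\emptyset)=0$ and $|N|=n\ge2$. We write $f_A(T)=f(A\cup T)-f(A)$. For laws $P,P'$ on $\mathbb R$, we write $P\preceq P'$ if the tails satisfy $P(>y)\le P'(>y)$ for all $y$.

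An *error model* consists of laws $L_u\preceq U_u$ for $u\ge0$, both non-decreasing in $u$ for the order $\preceq$. An *oracle* for $f$ is any family of laws $(P_S)_{S\subseteq N}$ with
$$L_{f(S)}\preceq P_S\preceq U_{f(S)}.$$
A query to $S$ returns an independent sample from $P_S$. The model is *deterministic* if all $L_u$ and $U_u$ are point masses. Point masses at $(1\pm\varepsilon)u$ give the model of [8], while $L_u=U_u$ gives purely random noise. The model has $m$ *possible answers* if all $L_u$ and $U_u$ are supported on one set of size $m$.

**Optimization under an error model.** The algorithm knows the model and a matroid of rank $k$ on $N$, and it may query any set. We fix the scale by the promise that some independent set has value at least $1$. The algorithm *guarantees* $y$ if, for every such $f$ and every oracle, it returns an independent set of expected value at least $y$. We ask:

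> *Given an error model and a number of queries, what is the best possible guarantee?*

### 1.1 Overview of the results

Call a value $c\ge\eta$ *$(\eta,\zeta)$-sharp* if for some $y$,
$$L_{c+\eta}(>y)-U_{c-\eta}(>y)>\zeta .$$
In words, one answer distinguishes values above $c+\eta$ from values below $c-\eta$ with advantage $\zeta$. Let $C(\eta,\zeta)$ be the set of these values. For a deterministic model, it does not depend on $\zeta\in[0,1)$.

For a bounded non-increasing function $w\ge0$ and a set $C\subseteq\mathbb R_+$, define
$$\Psi[w]=\sup\Big\{y:\int_0^y\frac{du}{w(u)}\le1\Big\},\qquad w_C(u)=\sup\big(\{1-c:\ c\in C,\ c\ge u\}\cup\{0\}\big),$$
and let $\Psi(C)=\Psi[w_C]$. With exact values, a greedy solution of value $u$ improves at speed $1-u$. The functional $\Psi$ replaces $u$ in this speed by the next sharp value above it.

**Theorem 1.** *For every $\delta>0$ there is $K$ such that the following holds whenever $n^{\ln n}\le Q\le e^{n/K}$. Take any error model which is deterministic or has at most $Q$ possible answers, and let*
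$$C_Q=C\Big(\sqrt{(\ln Q)/n},\ Q^{-2}\Big).$$
*Then $Q^K$ queries suffice to guarantee $\Psi(C_Q)-\delta$ under every matroid. With $Q^{1/K}$ queries, no algorithm guarantees more than $\Psi(C_Q)+\delta$, even under cardinality constraints.*

Theorems 4 and 5 are finer forms of the two bounds. They track the rank and include polynomial-time algorithms. Here are some consequences, with guarantees stated up to an arbitrarily small constant and $\varepsilon$ small.

- **Relative error.** A value $c\ge\eta$ is sharp exactly when $\varepsilon c<\eta$. Take $\eta=\varepsilon$ in Theorem 5 and $\eta=\delta\varepsilon$ in Theorem 4. For $k=o(n)$, the guarantee achievable with polynomially many queries drops from $1-1/e$ to $0$ at $\varepsilon=1/\min(k,\sqrt n)$, up to logarithmic factors.

- **Relative error followed by rounding.** Suppose we only learn which of a few fixed thresholds the erroneous value reaches. For $\eta\ge2\varepsilon$ the thresholds are sharp, and every sharp value is within $\eta$ of one. Rounding therefore lowers the guarantee but leaves the tolerable error unchanged. A single threshold at $1/2$ gives $1/2$, even when $\varepsilon$ is nearly $n^{-1/2}$.

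- **Accuracy on part of the range.** If the sharp values are $[0,c]$, the guarantee is $\min(c,1-1/e)$. If they are $[c,1]$ with $c\le1/2$, it is $1-(1-c)e^{-(1-2c)/(1-c)}$. An oracle that is useless on the bottom quarter of the range still yields $0.61$.

- **Label noise.** Suppose the oracle says whether $f(S)>1/2$, and is right with probability at least $\frac12+\frac12e^{-1/|f(S)-1/2|}$ when $f(S)\ne1/2$. The best advantage at resolution $\eta$ lies between $e^{-1/\eta}$ and $e^{-1/(2\eta)}$. Every constant guarantee in $(0,1/2)$ then has query complexity $\exp(\Theta(n^{1/3}))$.

### 1.2 Discussion and additional related work

**Adversarial error.** Hardness for constant relative error is due to Hassidim and Singer [7]. The best positive result we know of is by Aggarwal [1], who obtains $1-1/e$ under matroids with a loss of order $k$ times the additive error. Like the bounds of [8], this becomes vacuous once the error is much larger than $1/k$. For approximately convex functions, Risteski and Li [13] used random smoothing to gain a square root of the dimension. We also smooth at random, but we have no numerical values to average.

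**Noise and comparisons.** Independent persistent noise is treated in [7, 9, 2]. Our algorithm repeats queries and does not cover that model. A recent paper [16] runs continuous greedy with exact comparisons in place of values. Both [7] and [16] probe small blocks of elements, as we do in Lemma 6.

**Borrowed tools.** The lower bound follows the hidden-set scheme of [8], with a function that is locally symmetric as in [10, 15]. The algorithm uses continuous greedy [3], price updates in the style of [12], and an enumeration device of Chekuri and Khanna [4]. It splits off elements with large marginals as in [6].

**Scope.** Theorem 1 counts queries, not time. For resolutions between $(n\ln n)^{-1/2}$ and $n^{-1/2}\ln n$, our upper bound is $n^{O(\log n)}$ and may not be tight. The promise on the optimum is mild, because without it the algorithm either aborts or still meets its guarantee. One can therefore try a geometric sequence of scales. Under relative error, singleton queries locate the optimum within a factor $O(k)$.

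## 2 Query-complexity lower bounds

We hide a random set $H$ of size $k$. For a fixed query $S$ of size $O(k)$, the fraction $|S\cap H|/k$ fluctuates by about $n^{-1/2}$. Away from sharp values, the oracle can conceal this fluctuation. Near sharp values it cannot, so there we make the function depend on $|S|$ only. The slope which this forces at sharp values is the source of $\Psi$.

Both of our bounds use the following stability property, proved in Appendix A.

**Lemma 2.** *Let $w,w'\ge0$ be bounded and non-increasing, and let $d>0$. If $w'(u+d)\le w(u)+d$ for all $u\ge0$, then $\Psi[w']\le\Psi[w]+2d$.*

**The hard functions.** Fix $\beta\in(0,1]$, $\eta\le\beta/8$ and $k\le\beta^2n/32$. Let $C=C(\eta,\zeta)$ and $V=1+\beta$. Let $D$ be the set of non-negative numbers within $\beta$ of some point of $C\cup\{0\}\cup[1,\infty)$, and put
$$w(u)=\sup\big(\{V-d:\ d\in D,\ d\ge u\}\cup\{0\}\big).$$
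Then $w\ge\beta$ on $[0,1]$, and $w(u)=V-u$ on $D\cap[0,V]$.

Let $\psi:[0,\infty)\to[0,V)$ be the inverse of $y\mapsto\int_0^y du/w(u)$. It is increasing, concave and $2$-Lipschitz, and $\psi(1/\beta)\ge1$. A point $d\in D$ with $d\ge u+2\beta$ is within $\beta$ of a point $c\ge u$ of $C\cup[1,\infty)$. Hence $w(u+2\beta)\le w_C(u)+2\beta$, and Lemma 2 gives
$$\psi(1)=\Psi[w]\le\Psi(C)+4\beta.\tag{1}$$

Let $a_0=\beta/8$. Define $\chi(a)=e^{-a}$ on $[0,a_0]$ and $\chi(a)=e^{-a_0}(1+a_0-a)$ on $[a_0,1]$. For $|H|=k$, set
$$\Phi(a,b)=V-\chi(a)\big(V-\psi(b)\big),\qquad f^H(S)=\min\Big\{1,\ \Phi\Big(\frac{|S\cap H|}k,\frac{|S\setminus H|}k\Big)\Big\}.$$
The factors $\chi$ and $V-\psi$ are non-negative, non-increasing and convex. So the increments of $\Phi$ in either variable are non-negative and non-increasing in both variables. Therefore $f^H$ is monotone and submodular. Also $f^H(\emptyset)=0$, and $f^H(H)=1$ because $\Phi(1,0)\ge V(1-a_0)\ge1$.

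**Indistinguishability.** For a set $S$, write $s=|S|/k$, $a=|S\cap H|/k$ and $\bar a=|S|/n$. Let $\phi_s(t)=\Phi(t,s-t)$ for $0\le t\le\min(a_0,s)$. Almost everywhere, the derivative of $\phi_s$ is $e^{-t}(V-\psi-\psi')(s-t)\in[0,2]$. Moreover $\phi_s(0)=\psi(s)$.

If $s>1+1/\beta$, put $u(S)=1$. Otherwise $\bar a\le a_0/2$, and we put $u(S)=\min\{1,\phi_s(\bar a)\}$. The number $u(S)$ does not depend on $H$. Call $S$ *typical* if $s>1+1/\beta$ or $|a-\bar a|\le\eta/2$.

**Lemma 3.** *A typical set satisfies $|f^H(S)-u(S)|\le\eta$. If in addition $u(S)\in C\cup[0,\eta]$, then $f^H(S)=u(S)$. For uniformly random $H$, a fixed set is atypical with probability at most $2\exp(-\beta\min(\eta k,\eta^2n)/32)$.*

*Proof.* If $s>1+1/\beta$, then $f^H(S)\ge\min\{1,\psi(s-a)\}=1$ and all claims hold. Assume $s\le 1+1/\beta$. A typical set has $a\le a_0$, so the first claim follows from the bound on $\phi_s'$.

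Suppose $u(S)\in C\cup[0,\eta]$. Then $\phi_s(\bar a)$ is within $\eta$ of a point of $C\cup\{0\}\cup[1,\infty)$. On the interval $[s-\min(a_0,s),s]$, the function $\psi$ stays within $4a_0=\beta/2$ of $\phi_s(\bar a)$, so it stays in $D$. There $\psi'=V-\psi$. Hence $\phi_s$ is constant, which proves the second claim.

Finally, $|S\cap H|$ is hypergeometric with mean $k\bar a\le2k^2/(\beta n)$. Bernstein's inequality, which holds for sampling without replacement, bounds the probability of a deviation $\eta k/2$ by
$$2\exp\Big(-\frac{\eta^2k^2/4}{4k^2/(\beta n)+\eta k/3}\Big).$$
This gives the last claim. ∎

**Theorem 4.** *For every $\delta>0$ there is $K$ such that the following holds for every error model, $0<\eta\le1/K$, $\zeta\ge0$ and $k\le n/K$. Under the constraint $|S|\le k$, no randomized algorithm making $Q$ queries guarantees more than*
$$\Psi\big(C(\eta,\zeta)\big)+\delta+2(Q+1)e^{-\min(\eta k,\eta^2n)/K}+Qm\zeta .$$
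*Here $m$ is the number of possible answers, and the last term is $0$ when $\zeta=0$.*

*Proof.* Assume $\delta\le1$ and take $\beta=\delta/5$. Define a reference law $P^0_S=U_{u(S)}$ if $u(S)\in C\cup[0,\eta]$, and $P^0_S=U_{u(S)-\eta}$ otherwise.

We construct an oracle for $f^H$. On atypical sets, use any allowed law. On typical sets of the first kind, use $P^0_S$, which is allowed by Lemma 3. On the other typical sets, use the law with tail
$$y\mapsto\max\big\{U_{u(S)-\eta}(>y),\ L_{f^H(S)}(>y)\big\}.$$
This law is allowed because $f^H(S)\ge u(S)-\eta$. Since $f^H(S)\le u(S)+\eta$ and $u(S)$ is not sharp, its tail differs from that of $P^0_S$ by at most $\zeta$. The two laws are thus within total variation distance $m\zeta$.

Run the algorithm against $P^0$. Its queries and its output are independent of $H$, so Lemma 3 bounds the probability that any of these $Q+1$ sets is atypical. Couple this run, query by query, with a run against the oracle for $f^H$. Outside an event whose probability is at most the sum of the last two terms in the statement, the runs coincide and the output is typical.

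A typical feasible set has value at most $\psi(1)+2a_0$, which is at most $\Psi(C)+\delta$ by (1). Every set has value at most $1$. Averaging over $H$ finishes the proof. ∎

## 3 Approximation algorithms

**Theorem 5.** *For every $\delta>0$ there is $K$ such that, for every error model, $0<\eta\le1/K$ and $\zeta\in(0,1)$, one can guarantee $\Psi(C(\eta,\zeta))-\delta$ under every matroid of rank $k$:*

- *(a) in time $\zeta^{-2}n^{K(1+\eta k)}$;*
- *(b) with $\zeta^{-2}\exp\big(K(\eta^2n+\ln^2n)\big)$ queries;*
- *(c) in time $\zeta^{-2}n^K$, provided $\eta\le1/(K\sqrt{n\ln n})$.*

*The only information on the model which the algorithm uses is a list of $O(1/\delta)$ sharp values, each with its witness $y$ and the two tail probabilities.*

The core of the proof is a *completion* problem. Given a set and prices on the elements, we must add a cheap set which carries the value past a sharp level. Sections 3.1 and 3.2 give two ways to take one step towards this goal, and Section 3.3 combines them. Section 3.4 uses completions to drive continuous greedy.

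**Conventions.** Fix $\delta\le1/2$ and $\beta=\delta^3/20$. Let $\omega>0$ be a sufficiently small constant depending on $\beta$, and let $\alpha=\omega^2$. Constants in $O(\alpha)$ are absolute, while those in running times depend on $\delta$. We use $n$ only as an upper bound on $|N|$, so we may assume it is large. "With high probability" means with probability $1-2^{-\Omega(n)}$; we invoke polynomially many such events. Sets are identified with their indicator vectors.

**Tests.** A *$(\tau,\eta)$-test* labels every set as passing or failing, so that passing sets have $f\ge\tau$ and failing sets have $f\le\tau+\eta$. It need not be monotone.

An $(\eta,\zeta)$-sharp value $c$ provides a $(c-\eta,2\eta)$-test. Query the set $O(n/\zeta^2)$ times, compare the frequency of answers above $y$ with the midpoint of the two tail probabilities, and store the label. By Hoeffding's inequality, with high probability the labels would be valid on all $2^n$ sets at once. We therefore regard tests as fixed in advance, and count calls to them.

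**Setting of Sections 3.1–3.3.** The function $f:2^N\to[0,1]$ is monotone and submodular, possibly with $f(\emptyset)>0$, and all its single-element marginals are at most $\alpha^3$. We have prices $p\in\mathbb R_+^N$ and a $(\tau,\eta)$-test with $\eta\le\alpha^3$. A test stays valid when $\eta$ is increased, so in the three cases of Theorem 5 we may assume:

| case | width of the test | price cutoff $\lambda$ |
|---|---|---|
| (a) | $\eta\ge\alpha^3/k$ | $\alpha^3/k$ |
| (b) | $\eta\ge n^{-1/2}$ | $\alpha^2\eta/(9\ln n)$ |
| (c) | $\eta=\alpha^2/\sqrt{n\ln n}$ | $\alpha^2\eta$ |

In each case $n^{-2}\le\lambda\le\eta$.

For a failing set $A$, write $\sigma(z)=\sum_ez_ef_A(e)$. A *$(P,V)$-step* at $A$ is one of the following:

- a *finisher*, that is, a set $T$ with $p(T)\le16\alpha$ such that $A\cup T$ passes;
- a vector $z\ge0$ with $\|z\|_1\le n^3$, $\ p(z)\le P+O(\alpha)$ and $\sigma(z)\ge V-O(\alpha)$.

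The procedures that find steps take a *hint* from a list of polynomial size. We will later try all hints.

### 3.1 Expensive elements

Let $\bar p_e=\max(p_e,\lambda)$.

**Lemma 6.** *Suppose $\bar p(B)\le2$, and $f_W(B)\ge V$ for every failing $W\supseteq A$. Given a hint that depends only on $B$ and $p$, a $(\bar p(B),V)$-step at $A$ can be found in time $n^{O(\eta/\lambda)}$.*

*Proof.* Let $t_j=2^{-j}\alpha^2$ for $0\le j\le J$, where $J=O(\log n)$ is the last index with $t_J\ge\eta$. Let $X_j=\{e:\bar p_e\le t_j\}$ and
$$\mathcal B_j=\{T\subseteq X_j:\ \bar p(T)\le t_j/\alpha,\ \ |T|\le2\eta/(\alpha\lambda)\}.$$
These families decrease with $j$. Call $W$ *$j$-safe* if $W\cup T$ fails for all $T\in\mathcal B_j$. If $A$ is not $0$-safe, we have found a finisher.

Otherwise put $W_{-1}=A$. For $j=0,\dots,J$, start from $W_{j-1}$, which is $j$-safe, and add the elements of $X_j$ one at a time. Stop just before $j$-safety would be lost, and call the result $W_j$. If we stopped before an element $e$, then $W_j\cup\{e\}\cup T$ passes for some $T\in\mathcal B_j$, and we put $T_j=T\cup\{e\}$. If all of $X_j$ was added, we put $T_j=\emptyset$. In both cases, every $T'\in\mathcal B_j$ satisfies
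$$\sigma(T_j)\ \ge\ f_{W_j}(T_j)\ \ge\ f_{W_j}(T')-\eta\ \ge\ f_{W_J}(T')-\eta .\tag{2}$$

Let $B_j=B\cap(X_j\setminus X_{j+1})$ for $j<J$, and $B_J=B\cap X_J$. The hint lists the numbers $a_j$ obtained by rounding $\bar p(B_j)$ up to a multiple of $\alpha/(J+1)$. It is described by $J+1$ non-negative integers of sum at most $3(J+1)/\alpha$, so there are $2^{O(J/\alpha)}=n^{O(1)}$ hints. We return
$$z=\sum_j\mu_jT_j,\qquad\text{where }\ \mu_j=1+\frac{\alpha a_j}{(1-\alpha)t_j}.$$

We have $\sum_j\mu_jt_j\le2\alpha^2+\frac{\alpha}{1-\alpha}(\bar p(B)+\alpha)$. Since $p(T_j)\le(1+1/\alpha)t_j$, this gives $p(z)\le\bar p(B)+O(\alpha)$. Since $\eta\le t_j$, it also gives $\eta\sum_j\mu_j=O(\alpha)$, and hence $\|z\|_1\le n^3$.

Greedy packing splits $B_j$ into at most $\mu_j$ parts with $\bar p\le t_j/\alpha$. A part has at most $2/\alpha$ elements if $j<J$, and at most $2\eta/(\alpha\lambda)$ if $j=J$. So each part belongs to $\mathcal B_j$. Summing (2) over all parts and using subadditivity gives
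$$\sigma(z)\ge f_{W_J}(B\cap X_0)-O(\alpha).$$
The set $B\setminus X_0$ has at most $2/\alpha^2$ elements, so it contributes at most $2\alpha$ to $f_{W_J}(B)$. As $W_J$ fails, $\sigma(z)\ge V-O(\alpha)$. ∎

### 3.2 Cheap elements

Blocks of cheap elements that are valuable enough to be detected are too large to enumerate. Instead, we measure how a slight bias in a random set moves the point at which the test is first passed. Let $X=\{e:p_e\le\lambda\}$ and $\Lambda=\lambda/\alpha$.

**Lemma 7.** *Consider case (b) or (c). Let $O_1\subseteq N$, $O_2\subseteq X$ and $V\in(0,1]$. Suppose that $p(O_2)\le1$, that $f_{A\cup O_1}(o)\le\Lambda$ for all $o\in O_2$, and that*
$$f_{W\cup O_1}(O_2)\ge V\quad\text{for all }W\supseteq A\text{ with }f(W)\le\tau+\alpha .$$
*Given a hint that depends only on $p(O_2)$, a $(p(O_2),V)$-step at $A$ can be found with high probability. This takes $n^{O(1)}e^{O(\eta^2n)}$ tests in case (b), and polynomial time in case (c).*

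*Proof.* The hint is a multiple $\pi$ of $\alpha$ in $[p(O_2)+\alpha,\ p(O_2)+2\alpha]$.

**Crossings.** Write $X=\{e_1,\dots,e_r\}$. For $Z\subseteq X$ and $0\le i\le r$, let
$$W_i(Z)=A\cup Z\cup\{e_1,\dots,e_i\},\qquad\Theta(Z)=\#\{i:W_i(Z)\text{ passes}\}.$$
The last set $A\cup X$ passes, since otherwise the hypothesis would give $0\ge V$. Let $i(Z)$ be the first passing index. If $i(Z)\ge1$, call $e_{i(Z)}$ the *crossing element*. Call the crossing *smooth* if this element exists and $f_A(e_{i(Z)})\le\Lambda$.

We will find a set $Y\subseteq X$ with $p(Y)\le\pi+\lambda$, and a law $\mathcal D$ on subsets of $X$ with expected price at most $2\alpha$, such that
$$\Pr_{\mathcal D}[\text{smooth crossing}]\ge\tfrac12\quad\Longrightarrow\quad\sigma(Y)\ge V-O(\alpha).\tag{3}$$

This suffices. Draw $n^2$ samples from $\mathcal D$, and return one if it is a finisher. Otherwise return $z=Y+(8/\Lambda)\hat c$, where $\hat c_e$ is the fraction of samples with crossing element $e$. Then $p(z)\le\pi+\lambda+8\alpha$ and $\|z\|_1\le n^3$. There are three cases.

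- If $i(Z)=0$ has probability at least $1/4$, then by Markov's inequality each sample is a finisher with probability at least $1/8$.
- If a crossing element with $f_A(e)>\Lambda$ has probability at least $1/4$, then $\sigma(z)\ge1$ with high probability.
- Otherwise (3) applies.

**A competitor for $Y$.** In proving (3) we may assume $\sigma(Y)\le V$. Let $Y_b=\{e\in Y:f_A(e)>\Lambda\}$, $Y_s=Y\setminus Y_b$ and $O'=O_2\setminus Y_b$. Then $|Y_b|\le1/\Lambda$, so $p(Y_b)\le\alpha$, and $Y'=Y_b\cup O'$ has price at most $\pi$. Moreover,
$$f_{W\cup O_1}(O')\ge V-\sigma(Y_b)\quad\text{for all }W\supseteq A\text{ with }f(W)\le\tau+\alpha.\tag{4}$$
The competitor $Y'$ keeps the large elements of $Y$, whose effect we cannot control, and exchanges only the small ones.

**Smoothing.** From now on, $Z$ contains each $e\in X$ independently with probability $q_e=\alpha/(2\alpha+np_e)$. Then $\mathbb E\,p(Z)\le\alpha$, and
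$$\sum_{e\in T}1/q_e\le4n/\alpha\quad\text{for all }T\subseteq X\text{ with }p(T)\le2.\tag{5}$$
We now prove (3) in case (b). Case (c) is in Appendix B.

**Choice of $Y$.** Let $\gamma=\eta/\alpha$, and let $T(\gamma)$ keep each element of $T$ independently with probability $\gamma$. Put $G(T)=\mathbb E\,\Theta(Z\cup T(\gamma))$. If $p(T)\le\pi$, then by (5) the likelihood ratio of $Z\cup T(\gamma)$ with respect to $Z$ has second moment
$$\prod_{e\in T}\Big(1+\gamma^2\frac{1-q_e}{q_e}\Big)\le e^{4\gamma^2n/\alpha}.$$
Weight $\Theta(Z)$ by this ratio and take a median of means. With high probability, one batch of $n^{O(1)}e^{O(\eta^2n)}$ samples of $Z$ then estimates $G(T)$ within $1/8$ for all such $T$ simultaneously.

Let $Y$ maximize the estimate subject to $p(Y)\le\pi$, and let $\mathcal D$ be the law of $Z\cup Y(\gamma)$. Its expected price is at most $\alpha+\gamma\pi\le2\alpha$. By the choice of $Y$, we have $G(Y')\le G(Y)+1/4$.

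**Comparison.** Suppose that smooth crossings have probability at least $1/2$ but $\sigma(Y)<V-5\alpha$. Draw $Z_0=Z\cup Y_b(\gamma)$, $B=Y_s(\gamma)$ and $B'=O'(\gamma)$ independently. Then
$$G(Y)=\mathbb E\,\Theta(Z_0\cup B),\qquad G(Y')=\mathbb E\,\Theta(Z_0\cup B').$$
By Bernstein's inequality, $\sigma(B)\le\gamma(\sigma(Y_s)+\alpha)$ except with probability $e^{-\alpha^2\gamma/(3\Lambda)}=n^{-3}$.

For $B'$ we use the following bound [14]. If $g\ge0$ is monotone submodular with marginals at most $\Lambda$, and has mean $\mu$ under a product law, then
$$\Pr[g\le(1-t)\mu]\le e^{-t^2\mu/(2\Lambda)}.$$
Fix $Z_0$ and a set $W=W_i(Z_0)$ with $f(W)\le\tau+\eta$. Take $g=f_{W\cup O_1}$, restricted to $O'$. By submodularity and (4), the mean of $g(B')$ is at least $\gamma g(O')\ge\mu_0$, where $\mu_0=\gamma(\sigma(Y_s)+5\alpha)\le\gamma$. With $t=\alpha\gamma/\mu_0$ we get
$$f_W(B')\ge g(B')\ge\gamma(\sigma(Y_s)+4\alpha)$$
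except with probability $n^{-3}$.

Hence, with probability $1-O(n^{-2})$, every $W=W_i(Z_0)$ satisfies
$$f(W)>\tau+\eta\qquad\text{or}\qquad f(W\cup B')\ge f(W\cup B)+3\eta .$$
On this event, $W\cup B'$ passes whenever $f(W\cup B)\ge\tau-\Lambda$, because $\Lambda\le\eta$. This covers every index at which $W\cup B$ passes. If the crossing of $Z_0\cup B$ is smooth, it also covers the failing index just before that crossing. Since $0\le\Theta\le n+1$, we obtain $G(Y')-G(Y)\ge1/2-O(1/n)$, a contradiction. ∎

### 3.3 Cheap completions

**Proposition 8.** *There is a procedure which, given $R$ and $p$, returns either nothing or a set $T$ such that $R\cup T$ passes. It runs within the bounds of Theorem 5, without the factor $\zeta^{-2}$. Let $O$ be any fixed set with $|O|\le k$, $p(O)\le1$ and $f(O)\ge\tau+\rho$, where $\rho\ge\beta$. Then with high probability a set $T$ is returned, and*
$$p(T)\le\frac{(\tau-f(R))_+}{\rho}\,p(O)+\beta .$$

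*Proof.* **Short completions.** First let $A_0$ be a failing set with $f(A_0)\ge\tau-\omega$. We show how to complete it at price
$$\omega\,p(O)/\rho+O_\beta(\omega^{3/2}).\tag{6}$$

For the analysis, we split $O$ into two parts. In case (a), take $O_1=O$. Otherwise, start with $O_1=O\setminus X$, and keep adding any $o\in O$ with $f_{A_0\cup O_1}(o)>\Lambda$. This happens at most $1/\Lambda$ times. In all cases $\bar p(O_1)\le p(O_1)+\alpha$. Let $O_2=O\setminus O_1$.

Put $V_1=f_{A_0}(O_1)$ and $V_2=f_{A_0\cup O_1}(O_2)$, so that $V_1+V_2\ge\rho-\eta$. Some $i\in\{1,2\}$ satisfies
$$V_i\ge\sqrt\omega\qquad\text{and}\qquad\frac{p(O_i)}{V_i}\le\frac{p(O)}{\rho-2\sqrt\omega}.\tag{7}$$
Indeed, if both $V_i$ are at least $\sqrt\omega$, take the smaller ratio. Otherwise take the larger $V_i$. In case (a) this is always $i=1$.

If $W\supseteq A_0$ and $f(W)\le\tau+\omega$, then $f_{A_0}(W)\le2\omega$. Consequently,
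$$f_W(O_1)\ge V_1-2\omega,\qquad f_{W\cup O_1}(O_2)\ge V_2-2\omega .$$
So Lemma 6 or Lemma 7, with one fixed hint, supplies a $(p(O_i),V_i-2\omega)$-step at every failing $A\supseteq A_0$.

Start from $A=A_0$. While $A$ fails, and for at most $n^4$ rounds, request a step. If it is a finisher, add it to $A$. If it is a vector $z$, add at most one element, choosing $e$ with probability $z_e/n^3$.

In the analysis, stop also at the first incorrect step, an event of exponentially small probability. Each vector round gains at least $(V_i-3\omega)/n^3$ in expectation, and costs at most $(p(O_i)+O(\alpha))/n^3$ in expectation. Each starts from a failing set, so together these rounds gain at most $\omega+2\alpha^3$. By optional stopping, their expected number is $O(n^3)$, and the expected total price is at most
$$(\omega+2\alpha^3)\,\frac{p(O_i)+O(\alpha)}{V_i-3\omega}+16\alpha .$$
By Markov's inequality, with probability $\Omega(\sqrt\omega)$ the run ends with a passing set at no more than $1+\sqrt\omega$ times this price. By (7), that price is of the form (6).

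We make $n^2$ runs for each available lemma and each hint, and keep the cheapest completion. It satisfies (6) with high probability.

**General completions.** Fix an order on $N$, and start with $R'=R$. While $R'$ fails, let $A_0$ be the union of $R'$ with the shortest prefix of $N$ for which $f(A_0)\ge\tau-\omega$. Compute a short completion $T'$ of $A_0$. Add $T'$ to $R'$, and discard the prefix.

If the prefix was empty, $R'$ now passes. Otherwise $f(A_0)\le\tau-\omega+\alpha^3$, so $A_0$ was indeed failing, and the value of $R'$ has grown by at least $f_{A_0}(T')\ge\omega-\alpha^3$. There are thus at most $1+(\tau-f(R))_+/(\omega-\alpha^3)$ iterations. By (6), their total price is at most
$$(\tau-f(R))_+\,p(O)/\rho+O_\beta(\sqrt\omega),$$
which proves the bound for small $\omega$.

The right prefixes are unknown. We try all $n^{O(1/\omega)}$ sequences of at most $2/\omega$ prefixes, and return the cheapest result that passes. ∎

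### 3.4 Matroid constraint

*Proof of Theorem 5.* Replace $f$ by $\min(f,1)$, which keeps all tests at levels below $1$ valid. Let $O^*$ be an independent set of value $1$.

**Small marginals.** Build a set $S_0$ in two phases. First, add elements of $O^*$ with marginal above $\beta\alpha^3$ while there are any. Second, add arbitrary elements with marginal above $\alpha^3$ while independence allows it. Then $|S_0|=O(1)$, and the second phase adds at most $\alpha^{-3}$ elements.

Extend $S_0$ to a maximal independent subset $S_0\cup O$ of $S_0\cup O^*$. This set misses at most $\alpha^{-3}$ elements of $O^*$, each of marginal at most $\beta\alpha^3$. Hence $f(S_0\cup O)\ge1-\beta$.

The algorithm tries every independent set of this constant size or less as $S_0$. It contracts $S_0$, deletes loops, and works with $f(S_0\cup\cdot)$, which we again call $f$. For the right guess, the setting of Sections 3.1–3.3 holds and $f(O)\ge1-\beta$. Let $\mathcal P$ be the polytope of the contracted matroid. Let $\hat f(x)=\mathbb Ef(R)$, where $R$ contains each $e$ independently with probability $x_e$.

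**Targets.** Let $C=C(\eta,\zeta)$. Form $C'$ by keeping one point of $C\cap[0,1)$ in each interval $[j\delta,(j+1)\delta)$ that contains one. Let $w(u)=(w_{C'}(u+\delta)-\delta)_+$. Since $w_C(u+\delta)\le w_{C'}(u)+\delta$, two applications of Lemma 2 give $\Psi[w]\ge\Psi(C)-4\delta$.

Define $\psi_0=0$ and $\psi_{i+1}=\psi_i+w(\psi_i)/n^3$. Stop when $i=n^3$ or $w(\psi_i)=0$. As $w$ is non-increasing, each interval $[\psi_i,\psi_{i+1}]$ contributes at least $n^{-3}$ to $\int du/w$. So the final target is at least $\Psi[w]$.

Starting from $x_0=0$, we construct points $x_i\in(i/n^3)\mathcal P$ with $\hat f(x_i)\ge\psi_i$, unless the run aborts.

**One iteration.** Let $c$ be the least point of $C'$ with $c\ge\psi_i+\delta$, so that $w(\psi_i)=1-c-\delta>0$. Use its test, which has level $\tau=c-\eta$ and width $2\eta$. Put
$$\rho=1-\beta-\tau\ge\beta,\qquad\nu=\frac{\rho}{\tau-\psi_i+\beta}\le\frac2\delta,\qquad\beta'=(2+\nu)\beta .$$
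Draw $n^6$ independent sets $R_s$ with marginals $x_i$. Give each its own price vector $p^s$, initially zero. Repeat the following for $r=2n^{12}$ rounds.

1. Apply Proposition 8 to each pair $(R_s,p^s)$. Put $a_s=1$ if it returns a set $T_s$ with $\nu p^s(T_s)\le1$, and $a_s=0$ otherwise.
2. Let $y$ be an independent set of maximum weight for $\sum_sp^s$.
3. With $d^s=\nu a_sT_s-y$, replace $p^s$ by $(p^s+n^{-2}d^s)_+$.

Use bars for averages over rounds, and $\operatorname{avg}$ for the average over $s$. Abort unless
$$\operatorname{avg}\bar a_s\ge1-2\beta'\qquad\text{and}\qquad\bar d^{\,s}_e\le n^{-2}\ \text{ for all }s,e.\tag{8}$$
If (8) holds, set $x_{i+1}=x_i+\bar y/n^3$.

**A run that does not abort meets its target.** This part holds for every guess $S_0$. When $a_s=1$, the set $R_s\cup T_s$ passes, so $\sum_{e\in T_s}f_{R_s}(e)\ge\tau-f(R_s)$. By (8),
$$\sum_e\bar y_ef_{R_s}(e)\ \ge\ \nu(\tau-f(R_s))-\nu(1-\bar a_s)-1/n .$$
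With high probability, the sample means of $f(R)$ and of every $f_R(e)$ are accurate to $n^{-2}$. Since $\partial_e\hat f(x_i)\ge\mathbb Ef_R(e)$, we get
$$\langle\bar y,\nabla\hat f(x_i)\rangle\ge\nu(\tau-\hat f(x_i))-2\nu\beta'-o(1).$$
The second derivatives of $\hat f$ are at most $1$ in absolute value, and $u\mapsto u+\nu(\tau-u)/n^3$ is increasing. Hence $\hat f(x_i)\ge\psi_i$ implies
$$\hat f(x_{i+1})\ge\psi_i+\frac{\nu(\tau-\psi_i)-2\nu\beta'-o(1)}{n^3}.$$
Here $\nu(\tau-\psi_i)=\rho-\nu\beta$. The numerator is therefore at least $1-c-19\beta/\delta^2-o(1)\ge w(\psi_i)$, as required.

**The right guess does not abort.** The Efron–Stein inequality and submodularity give
$$\operatorname{Var}f(R)\le\mathbb E\sum_{e\in R}f_{R\setminus\{e\}}(e)^2\le\alpha^3\le\beta^3 .$$
By the inequalities of Chebyshev and Hoeffding, with high probability all but a fraction $2\beta$ of the samples have $f(R_s)\ge\psi_i-\beta$. For these samples, in every round,
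$$a_s\big(1-\nu p^s(T_s)\big)\ge1-p^s(O)-\nu\beta .$$
This follows from Proposition 8 if $p^s(O)\le1$, and otherwise the right side is negative. For the remaining samples, the left side is non-negative. Since $\sum_sp^s(y)\ge\sum_sp^s(O)$, we obtain
$$\operatorname{avg}\langle p^s,d^s\rangle\le\operatorname{avg}a_s-1+\beta' .$$

A round increases $\|p^s\|_2^2$ by at most $2n^{-2}\langle p^s,d^s\rangle+O(n^{-3})$. The final prices therefore satisfy
$$0\le\operatorname{avg}\|p^s\|_2^2\le2rn^{-2}\big(\operatorname{avg}\bar a_s-1+\beta'+o(1)\big)\le2rn^{-2}.$$
This proves the first condition in (8). The final prices also satisfy $p^s_e\ge rn^{-2}\bar d^{\,s}_e$ and $(p^s_e)^2\le2rn^4$. Hence $\bar d^{\,s}_e\le\sqrt{2n^8/r}=n^{-2}$, which is the second condition.

**Rounding.** Take the final point $x\in\mathcal P$ of any run that did not abort. Swap rounding [5] turns $x$, in polynomial time and without queries to $f$, into a random independent set of expected value at least $\hat f(x)$. Together with $S_0$, this set has expected value at least $\Psi(C)-4\delta-o(1)$. Rescaling $\delta$ completes the proof. ∎

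*Proof of Theorem 1.* Let $\eta=\sqrt{(\ln Q)/n}$ and $\zeta=Q^{-2}$. Since $\ln^2n\le\ln Q$, Theorem 5(b) uses $Q^{O(1)}$ queries.

For the lower bound, let $K_0$ be the constant of Theorem 4 for $\delta/2$, and take $k=\lfloor n/K_0\rfloor$. For large $K$, the range of $Q$ forces $n$ to be large and $\eta\le k/n$. Then $\min(\eta k,\eta^2n)=\ln Q$. With $Q^{1/K}$ queries and $m\le Q$, the last two terms in Theorem 4 sum to less than $\delta/2$. For a deterministic model, apply Theorem 4 with $\zeta=0$, which leaves the set of sharp values unchanged. ∎

## References

[1] V. Aggarwal. Adversarial resilience of Poisson-process submodular maximization over matroids, and full-bandit learning. arXiv:2608.12134.

[2] K. Bhawalkar, Y. Cai, Z. Feng, C. Liaw, and T. Lin. A unified approach to submodular maximization under noise. arXiv:2510.21128.

[3] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

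[4] C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM J. Comput.*, 2005.

[5] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.

[6] V. Feldman and J. Vondrák. Optimal bounds on approximation of submodular and XOS functions by juntas. arXiv:1307.3301.

[7] A. Hassidim and Y. Singer. Submodular optimization under noise. arXiv:1601.03095.

[8] T. Horel and Y. Singer. Maximization of approximately submodular functions. *NIPS*, 2016. arXiv:2411.10949.

[9] L. Huang, Y. Wang, C. Yang, and H. Zhou. Efficient submodular optimization under noise: local search is robust. arXiv:2210.11992.

[10] G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.

[11] G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 1978.

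[12] S. Plotkin, D. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.*, 1995.

[13] A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NIPS*, 2016.

[14] J. Vondrák. A note on concentration of submodular functions. arXiv:1005.2791.

[15] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

[16] Submodular maximization with comparison oracle: continuous greedy without values. arXiv:2612.48037.

## A Proof of Lemma 2

Take $y>\Psi[w]$ and let $w_0=w(y)$. If $w_0>0$, then on $[0,y]$ we have $\frac1{w+d}\ge\frac{w_0}{w_0+d}\cdot\frac1w$. On $[y,y+d]$ we have $\frac1{w+d}\ge\frac1{w_0+d}$. Whether or not $w_0$ vanishes, it follows that
$$\int_0^{y+2d}\frac{du}{w'(u)}>\int_0^{y+d}\frac{du}{w(u)+d}\ge\frac{w_0}{w_0+d}+\frac d{w_0+d}=1 .$$
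So $\Psi[w']\le y+2d$. Let $y$ decrease to $\Psi[w]$. ∎

## B Proof of Lemma 7 in case (c)

Here $\eta=\alpha^2/\sqrt{n\ln n}$ and $\Lambda=\alpha\eta$. We must find $Y$ and $\mathcal D$ satisfying (3) in polynomial time. Let $\mathcal D$ be the law of $Z$, and define
$$I(T)=\sum_{e\in T}\mathbb E\big[\Theta(Z\cup\{e\})-\Theta(Z)\big]=\mathbb E\big[\Theta(Z)\,\Xi_T\big],\qquad\Xi_T=\sum_{e\in T}\Big(\frac{\mathbf 1[e\in Z]}{q_e}-1\Big).$$
Estimate each $I(\{e\})$ within $1/n$ by sampling. Form $Y$ by taking elements with positive estimates, in decreasing order of estimate per unit price, until the price exceeds $\pi$ or none is left. Then $p(Y)\le\pi+\lambda$, and $I(Y)\ge I(T)-2$ whenever $p(T)\le\pi$. Taking $T=Y'$ and cancelling $Y_b$ gives
$$I(Y_s)\ge I(O')-2.\tag{9}$$

**A soft test.** Let $\varphi(t)=1/(1+e^{-t})$ and $t_i=(f(W_i(Z))-\tau)/\eta$. Put
$$\tilde\Theta(Z)=\sum_i\varphi(t_i),\qquad M=\mathbb E\sum_i\varphi'(t_i),$$
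and define $\tilde I$ from $\tilde\Theta$ as $I$ was defined from $\Theta$. The index just before a smooth crossing has $|t_i|\le1$. Under the hypothesis of (3), therefore, $M\ge\varphi'(1)/2>1/11$.

A passing set has $t_i\ge0$, so $1-\varphi(t_i)\le2\varphi'(t_i)$. A failing set has $t_i\le1$, so $\varphi(t_i)\le4\varphi'(t_i)$. Thus
$$|\Theta-\tilde\Theta|\le4\sum_i\varphi'(t_i)\le n+1 .$$

Let $T\subseteq X$ with $p(T)\le2$. By (5), both $|\Xi_T|$ and the variance of $\Xi_T$ are at most $4n/\alpha$. The terms of $\Xi_T$ are bounded by $2+n\lambda/\alpha=O(\sqrt{n/\ln n})$. Bernstein's inequality gives $|\Xi_T|=O(\sqrt{n\ln n/\alpha})$ except with probability $n^{-5}$. Hence
$$\frac\eta M\,\big|I(T)-\tilde I(T)\big|=O(\alpha).\tag{10}$$

**Soft influences measure marginals.** Since $|(\ln\varphi')'|\le1$, for $0\le d\le\alpha$ we have
$$(1-\alpha)\,d\,\varphi'(t)\le\varphi(t+d)-\varphi(t)\le(1+\alpha)\,d\,\varphi'(t).$$
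Adding $e\in Y_s$ raises each $t_i$ by at most $f_A(e)/\eta\le\alpha$. So
$$\frac\eta M\tilde I(Y_s)\le(1+\alpha)\,\sigma(Y_s).$$

Adding $o\in O'$ raises $t_i$ by at least $f_{W_i(Z)\cup O_1}(o)/\eta$, a quantity which is at most $\alpha$. By (4), these quantities sum over $O'$ to at least $(V-\sigma(Y_b))/\eta$ whenever $f(W_i(Z))\le\tau+\alpha$. The other indices contribute at most $(n+1)e^{-\alpha/\eta}=o(1)$ to $M$. So
$$\frac\eta M\tilde I(O')\ge V-\sigma(Y_b)-O(\alpha).$$
Combining the last two displays with (9) and (10) gives $\sigma(Y_s)+\sigma(Y_b)\ge V-O(\alpha)$, which is (3). ∎
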